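# Conformal e-prediction for change detection with finite windows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Roberts–Shiryaev procedure with threshold $c$ is known to have asymptotic false alarm frequency at most $1/c$, in probability, when each conformal e-value is computed from the bag of all observations seen so far. We remove this requirement. The $n$th e-value need only be conformal in the last $w_n$ observations, with $w_n$ fixed in advance, and it may depend arbitrarily on older ones. For exchangeable observations, the bound $1/c$ holds almost surely whenever $w_n\to\infty$. Windows of length at least $w$ add at most $2/\sqrt{cw}+3/w$ to it. A sliding window of length exactly $w$ adds $O(1/w)$, uniformly in $c$. For the modified Roberts–Shiryaev procedure, the orders $1/\sqrt{cw}$ and $1/w$ are attained along unbounded sequences of thresholds, for suitable $w$ exceeding a constant multiple of $c$.

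## 1 Introduction

Vovk [8, Proposition 1] showed that, for IID observations, the Roberts–Shiryaev procedure raises false alarms with asymptotic frequency at most $1/c$, in probability. His proof rests on the fact that products of conformal e-values form a martingale in reversed time. For this, every e-value must treat all previous observations symmetrically. The detector can neither discard old observations nor learn from their order. The second restriction is pointed out in [8, Section 4], and [8, Section 5] asks for non-asymptotic results.

This note requires symmetry only inside a window of recent observations. The reverse martingale is then lost, and the bound $1/c$ can fail. We determine the order of magnitude by which it can fail.

Section 2 treats windows of length at least $w$ and bounds the excess frequency by $2/\sqrt{cw}+3/w$, both in expectation over finite horizons and almost surely in the limit. The result of [8] is a special case. Section 3 shows that for a sliding window the excess is only $O(1/w)$. Section 4 gives lower bounds of matching orders for the modified procedure and particular thresholds; they are proved in Appendix A. Related work is discussed in Section 5.

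We borrow two main ideas. The comparison of forward and backward alarms comes from [8]. In Section 2 the martingale property is replaced by a recent inequality of Ming, Ramdas, Shen, Wang, and Waudby-Smith [6].

## 2 Roberts–Shiryaev procedure with windows

Let $Z_1,Z_2,\dots$ be exchangeable random elements of a measurable space $\mathbf Z$. Fix *window lengths* $w_n\in\{1,\dots,n\}$ and set $W_n:=\{n-w_n+1,\dots,n\}$.

A *windowed e-predictor* is a sequence of measurable maps $f_n:\mathbf Z^n\to[0,\infty)^{W_n}$ with two properties:

- the outputs of $f_n$ have average 1;
- permuting the arguments indexed by $W_n$ permutes the outputs in the same way.

The dependence on $n$ and on the remaining arguments is unrestricted. We write
$$(\alpha_{n,i})_{i\in W_n}:=f_n(Z_1,\dots,Z_n),\qquad E_n:=\alpha_{n,n}.$$
The conformal e-predictors of [8] correspond to $w_n=n$.

Fix $c>1$ and put $p:=1/c$. Call an interval $\{m,\dots,n\}$ *critical* if
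$$\sum_{i=m}^nE_m\cdots E_i\ge c .$$
Let $\sigma_0:=0$. The *Roberts–Shiryaev procedure* raises its $k$th alarm $\sigma_k$ at the first $n$ for which $\{\sigma_{k-1}+1,\dots,n\}$ is critical. The *modified Roberts–Shiryaev procedure* does so at the first $n$ for which this set contains a critical interval. Let $A_n:=\max\{k\mid\sigma_k\le n\}$.

Our upper bounds use only that each completed run $\{\sigma_{k-1}+1,\dots,\sigma_k\}$ contains a critical interval. They therefore hold for both procedures, and for the two MUSUC procedures of [8].

**Proposition 1.** *Let $w$ be a positive integer. If $w_n\ge w$ for $M<n\le M+N$, then*
$$\mathbb E(A_{M+N}-A_M)\le N\left(\frac1c+\frac2{\sqrt{cw}}+\frac3w\right)+1.\tag{1}$$
*If $w_n\ge w$ for all $n$ outside a set of density zero, then*
$$\limsup_{n\to\infty}\frac{A_n}n\le\frac1c+\frac2{\sqrt{cw}}+\frac3w\quad\text{a.s.}\tag{2}$$
*In particular, $\limsup_n A_n/n\le1/c$ a.s. whenever $w_n\to\infty$, however slowly.*

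Informally, the next $w/2$ e-values after step $n$ cannot distinguish between the latest $w/2$ observations. A gambler moving backward through a block of length $w/2$ therefore knows little about $E_n$, and his expected log-capital grows by at most $2/w$ per step.

For a finite set $J$ of indices, let $\mathcal S(J)$ be the σ-algebra of events $\{(Z_1,Z_2,\dots)\in B\}$ with $B$ invariant under permutations of the coordinates in $J$. Conditioning on $\mathcal S(J)$ amounts to averaging over these permutations. The definitions give three facts.

- If $J\subseteq W_n\setminus\{n\}$, then $E_n$ is $\mathcal S(J)$-measurable.
- Given $\mathcal S(W_n)$, the vector $(\alpha_{n,i})$ is a uniformly random ordering of a known bag.
- If $n\in J\subseteq W_n$, then given $\mathcal S(J)$, $E_n$ is uniform on the bag of $\alpha_{n,i}$, $i\in J$.

Write $\{x\}$ for the fractional part of $x$. The *backward count* on a block $(a,b]$ of integers is defined by $X_{b+1}:=0$ and
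$$r_n:=\{X_{n+1}\}+p,\qquad X_n:=\lfloor X_{n+1}\rfloor+\min(1,E_nr_n),\qquad n=b,\dots,a+1.\tag{3}$$
The *stake* $r_n\in(0,2)$ is a function of $E_{n+1},\dots,E_b$. Step $n$ is *marked* if $E_nr_n\ge1$, so the number of marks is $Y:=\lfloor X_{a+1}\rfloor$. The marks are the alarms of the Shiryaev–Roberts procedure run backward, and the first half of the next lemma is the comparison made in [8].

**Lemma 1.** *We have $A_b-A_a\le Y+1$. The block contains $Y$ disjoint critical intervals.*

*Proof.* If $a<m\le n\le b$ and none of $m+1,\dots,n$ is marked, then (3) gives
$$E_mr_m=p\sum_{i=m}^nE_m\cdots E_i+E_m\cdots E_n\{X_{n+1}\}.$$
Hence every critical interval in the block contains a mark. Every run ending in the block, except possibly the first, lies inside it. This proves the first claim.

If $m$ is marked and $n+1$ is the next mark to its right (or $b+1$ if there is none), then $\{X_{n+1}\}=0$. The same identity shows that $\{m,\dots,n\}$ is critical. □

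**Lemma 2.** *Let $\alpha_1,\dots,\alpha_W\ge0$ have average 1, let $P$ be a uniformly random subset of $\{1,\dots,W\}$ of size $v$, and let*
$$S:=\sup_{\theta\in[0,1)}\sum_{i\in P}\ln(1-\theta+\theta\alpha_i).$$
*Then $S\ge0$, $\mathbb ES\le1$, and $\mathbb ES^2\le2$.*

*Proof.* By [6, Theorem 3.3], independent nonnegative $e_1,\dots,e_v$ with means at most 1 satisfy
$$\mathbb P\Bigl(\sup_{\theta\in[0,1]}\prod_i(1-\theta+\theta e_i)\ge x\Bigr)\le1/x,\qquad x>0.$$
This gives both moment bounds for sampling with replacement.

We transfer them by Hoeffding's comparison [4]. Draw $v$ indices with replacement, and complete the set of drawn indices uniformly at random to a set $P$ of size $v$. By symmetry, $P$ is uniform, and given $P$ each of its elements has expected multiplicity 1. Both $S$ and $S^2$ are convex functions of the vector of multiplicities, so Jensen's inequality applies. □

*Proof of Proposition 1.* Let $m:=\lceil w/2\rceil$ and $v:=\lfloor w/2\rfloor+1$. Consider a block $(a,b]$ of length at most $m$ on which $w_n\ge w$. For $n$ in the block, let $P_n:=\{n-v+1,\dots,n\}$, and let $S_n$ be the supremum in Lemma 2 for $\alpha_{n,i}$, $i\in P_n$. The set $P_n$ lies in each of $W_n,\dots,W_b$, so $r_n$ is $\mathcal S(P_n)$-measurable.

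For $\gamma>0$ define $\Psi(x):=\lfloor x\rfloor\ln(1+\gamma)+\ln(1+\gamma\{x\})$ and $\theta_n:=\gamma r_n/(1+\gamma r_n)$. By (3),
$$\Psi(X_n)-\Psi(X_{n+1})\le\ln\frac{1+\gamma E_nr_n}{1+\gamma(r_n-p)}\le\gamma p+\ln(1-\theta_n+\theta_nE_n).$$
Given $\mathcal S(P_n)$, the last logarithm has mean at most $S_n/v$. Summing over the block, we obtain
$$\mathbb E(\Xi\mid Z_1,\dots,Z_{a-w})\le0,\qquad \Xi:=Y\ln(1+\gamma)-(b-a)\gamma p-\frac1v\sum_{n=a+1}^bS_n.\tag{4}$$
Take $\gamma:=\sqrt{2/(pv)}$. Since $1/\ln(1+\gamma)\le1/\gamma+1/2$,
$$\frac{\gamma p+1/v}{\ln(1+\gamma)}\le p+\sqrt{\frac{2p}v}+\frac1{2v}\le\frac1c+\frac2{\sqrt{cw}}+\frac1w.\tag{5}$$
Split $(M,M+N]$ into $\lceil N/m\rceil\le2N/w+1$ blocks. Lemmas 1 and 2, with (4) and (5), give (1).

For (2), split all time into blocks of length $m$. Blocks containing a step with $w_n<w$ contribute $o(N)$ alarms by time $N$; on them set $\Xi:=0$ and $S_n:=0$. Each $\Xi$ is a function of $Z_1,\dots,Z_b$, and their second moments are uniformly bounded. Apply the strong law for martingale differences to each residue class of blocks modulo 3. By (4), the averages of the $\Xi$ have upper limit at most 0 a.s. It remains to prove
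$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}S_n\le1\quad\text{a.s.}\tag{6}$$

Put $D_n:=S_n-\mathbb E(S_n\mid\mathcal S(W_n))$, so that $S_n\le1+D_n$ and $\mathbb ED_n^2\le2$. Take $n\le n'-v$, both in retained blocks, and let $J:=W_{n'}\cap\{1,\dots,n\}$. If $J$ is empty, $D_n$ is $\mathcal S(W_{n'})$-measurable and $\mathbb ED_nD_{n'}=0$. Otherwise $D_{n'}$ is $\mathcal S(J)$-measurable, and we claim that
$$\mathbb E\bigl[\mathbb E(D_n\mid\mathcal S(J))^2\bigr]\le8v^2/|J|.\tag{7}$$

The left side is zero if $J\supseteq W_n$, and (7) is trivial if $|J|<2v^2$. So let $J\subset W_n$ and $|J|\ge2v^2$. For a $v$-subset $P$ of $W_n$, define $D(P)$ like $D_n$ with $P$ in place of $P_n$.

For independent uniform $P,P'$ we have $\mathbb ED(P)D(P')=0$. Given either set, the other meets it with a constant probability $\epsilon\le v^2/|J|\le1/2$. Thus intersecting pairs contribute at most $2\epsilon$ in absolute value, and $|\mathbb ED(P)D(P')|\le4\epsilon$ for fixed disjoint $P,P'$.

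In (7) we may replace $D_n$ by the average of $D(P)$ over $\lfloor|J|/v\rfloor$ disjoint subsets of $J$. This average has second moment at most $4v/|J|+4v^2/|J|$, which proves (7).

Consequently $|\mathbb ED_nD_{n'}|\le4v/\sqrt{|J|}$, and $\mathbb E(\sum_{n\le N}D_n)^2=O(N^{3/2})$. Chebyshev's inequality and the Borel–Cantelli lemma give (6) along $N=k^3$. Since $S_n\ge0$, (6) follows for all $N$. □

## 3 Sliding windows

When the window slides, $t$ further steps remove only $t$ observations from it. This leads to a smaller excess.

**Proposition 2.** *There is an absolute constant $C$ such that, if $w_n=w$ for $M<n\le M+N$, then*
$$\mathbb E(A_{M+N}-A_M)\le N\left(\frac1c+\frac Cw\right)+C.$$
*If $w_n=w$ for all large $n$, then $\limsup_nA_n/n\le1/c+C/w$ a.s.*

The excess comes from correlation between $E_n$ and $r_n$. For this to be large, the e-values must be volatile and the stake must remember the distant future (Lemma 3). But volatile e-values make the stake forget (Lemma 4).

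In this section $C$ denotes absolute constants, and $C_\eta$ constants depending only on $\eta$. We may assume $w\ge4$. Fix a block $(a,b]$ of length at most $w/4$ on which $w_n=w$. For $a<i\le b$, let $X^i_n$ and $r^i_n$ be the backward count and stakes on $(a,i]$.

The following notation refers to one step $n$, usually suppressed. Let $T:=b-n$ and
$$\mathcal H_t:=\mathcal S(\{n+t-w+1,\dots,n\}),\qquad 0\le t\le T.$$
This filtration is increasing, and $r_n^{n+t}$ is $\mathcal H_t$-measurable. We write $\langle\cdot\rangle$ for the average as $\alpha$ runs over the $\alpha_{n,i}$, $i\in W_n$.

Since the e-values may be as large as $w$, we truncate them at a level depending on the stake. Let $K:=\max_i\alpha_{n,i}\ge1$ and $\rho_k:=2^k/K$, for those $k\ge0$ with $\rho_k<4$. The intervals $I_0:=(0,\rho_0]$ and $I_k:=(\rho_{k-1},\rho_k]$ cover $(0,2)$. Define
$$y_k(r):=\frac{|(0,r]\cap I_k|}{\rho_k}\in[0,1],\qquad g(\alpha,r):=\sum_k\alpha\rho_k\mathbf 1_{\{\alpha\rho_k\le8\}}\,y_k(r).$$
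For $r\in I_k$, we have $g=\alpha r$ if $\alpha\rho_k\le8$, and $g\in(4,8]$ otherwise. Hence $\min(1,\alpha r)\le g\le\min(8,\alpha r)$.

Introduce the nonnegative *losses*
$$\ell(r):=\langle\alpha r-g(\alpha,r)\rangle,\qquad o(r):=g(E_n,r)-\min(1,E_nr),\qquad L(r):=\ell(r)+o(r).$$
Keeping only the term $\alpha=K$ in $\ell$ shows that
$$\sum_k2^ky_k(r)=Kr\le8+w\ell(r).\tag{8}$$
Let $\xi_k(\alpha)$ be $\alpha\rho_k\mathbf 1_{\{\alpha\rho_k\le8\}}$ minus its average, and let
$$\zeta(r):=\sum_k\xi_k(E_n)y_k(r)=g(E_n,r)-r+\ell(r).$$
Then (3) becomes
$$X_n=X_{n+1}+p+\zeta_n(r_n)-L_n(r_n).\tag{9}$$

Volatility is measured by $h_k(\alpha):=\min(1,\rho_k^2(\alpha-1)^2)$ and $u_k:=\langle h_k\rangle$. The discrepancy between two stakes is measured by
$$Q(r,r'):=\sum_ku_k|y_k(r)-y_k(r')|^{4/3}.$$

Let $\phi$ be either $\xi_k$ or $h_k-u_k$. Then $\langle\phi\rangle=0$, $|\phi|\le8$, and $\langle\phi^2\rangle\le64u_k$. For $\xi_k$, the last bound follows from $(\alpha\rho_k\mathbf 1_{\{\alpha\rho_k\le8\}}-\rho_k)^2\le64h_k(\alpha)$.

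The variable $M_t:=\mathbb E(\phi(E_n)\mid\mathcal H_t)$ equals $-1/(w-t)$ times the sum of $\phi(\alpha_{n,i})$ over the $t$ oldest indices of $W_n$. Comparing with sampling with replacement, as in Lemma 2, we get, conditionally on $\mathcal H_0$,
$$\|wM_t\|_2\le C\sqrt{tu_k},\qquad\|wM_t\|_4\le C\sqrt{1+tu_k}.\tag{10}$$

**Lemma 3.** *For every $\eta\in(0,1)$ and every $n$ in the block,*
$$\mathbb E\zeta_n(r_n)\le\frac{C_\eta}w+\eta\,\mathbb EL_n(r_n)+\frac\eta w\sum_{i=n}^b\mathbb EQ_n(r_n,r_n^i).$$

*Proof.* Work conditionally on $\mathcal H_0$ and fix $k$. Take $\phi=\xi_k$ and put
$$y:=y_k(r_n),\qquad y^s:=y_k(r_n^{n+s}),\qquad B:=\sum_{s=0}^T\mathbb E|y-y^s|^{4/3}.$$
With $t_j:=\min(2^j-1,T)$,
$$w\,\mathbb E\,\xi_k(E_n)y=\sum_{j\ge0:\ t_j<T}\mathbb E\,w(M_{t_{j+1}}-M_{t_j})\,y.$$
Let $x_j:=2^ju_k$. By (10) and the Cauchy–Schwarz inequality, the $j$th term is at most $C\sqrt{x_j\mathbb Ey}$.

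That term does not change if we subtract $y^s$ from $y$, for any $s\le t_j$. One of these $2^j$ values of $s$ has $\mathbb E|y-y^s|^{4/3}\le2^{-j}B$. So, for $x_j\ge1$, Hölder's inequality bounds the term by
$$C\sqrt{x_j}\,(2^{-j}B)^{3/4}=Cx_j^{-1/4}(u_kB)^{3/4}.$$

Use the first bound when $x_j\le2^{k/2}$ and the second otherwise. Summing the two geometric series and applying Young's inequality gives
$$w\,\mathbb E\,\xi_k(E_n)y\le C2^{k/4}\sqrt{\mathbb Ey}+C2^{-k/8}(u_kB)^{3/4}\le\eta2^k\mathbb Ey+\eta u_kB+C_\eta2^{-k/2}.$$
Now sum over $k$ and use (8). □

Let $\Lambda:=\sum_{n=a+1}^b\mathbb EL_n(r_n)$.

**Lemma 4.** *For every $i$ in the block, $\sum_{n=a+1}^i\mathbb EQ_n(r_n,r_n^i)\le C(1+\Lambda)$.*

*Proof.* The update (3) is nondecreasing in $X_{n+1}$ and commutes with integer shifts. Therefore
$$d_n:=X_n-X_n^i-\lfloor X_{i+1}\rfloor\in[0,1],\qquad a<n\le i+1.$$
Fix $n\le i$. Write $r:=r_n$, $r':=r_n^i$, $d:=d_{n+1}$, and $\Delta_k:=y_k(r)-y_k(r')$. These are $\mathcal H_T$-measurable. Since $r-r'\equiv d\pmod 1$, we have $|r-r'|\ge\min(d,1-d)$.

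Abbreviate $L(r)$, $L(r')$, $Q(r,r')$ to $L,L',Q$. Then $d_n=d+J-o(r)+o(r')$, where
$$J:=g(E_n,r)-r-g(E_n,r')+r'=\zeta(r)-\zeta(r')-\ell(r)+\ell(r'),\qquad |J|\le10.$$

The convex function $U(x):=|x|^{4/3}+|1-x|^{4/3}+9x$ has $1\le U'\le17$ on $[-20,20]$. Between $d$ and $d+J$ it has $U''\ge\frac49(|r-r'|+|J|)^{-2/3}$. Hence
$$U(d_n)-U(d)\ge U'(d)\bigl(\zeta(r)-\zeta(r')\bigr)+V-17L+L',\tag{11}$$
where $V:=\frac29J^2(|r-r'|+|J|)^{-2/3}$, read as 0 if $J=0$.

We next show that
$$\widehat Q:=\sum_kh_k(E_n)|\Delta_k|^{4/3}\le CV+C(E_nr-1)^++C(E_nr'-1)^+.\tag{12}$$
Let $\bar r:=\max(r,r')\in I_j$, $\delta:=|r-r'|/\rho_j\le1$, and $z:=\rho_j|E_n-1|$. Then $\Delta_k=0$ for $k>j$. Also $|\Delta_k|\le4\delta$ for all $k$. This is immediate for $k\ge j-2$, while $\Delta_k\ne0$ for a smaller $k$ forces $\delta\ge1/4$. So
$$\widehat Q\le C\delta^{4/3}\sum_{k\le j}\min(1,4^{k-j}z^2)\le C\delta^{4/3}\min(z^2,z).$$
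If $E_n\rho_j\le8$, then $z\le8$, $|J|=z\delta$, and $|r-r'|\le4\delta$, whence $z^2\delta^{4/3}\le CV$. Otherwise $j\ge1$, $E_n\bar r>4$, and $z\le2E_n\bar r\le3(E_n\bar r-1)$. This proves (12).

We have $(E_nr-1)^+=o(r)+(E_nr-g(E_n,r))$. The second summand is nonnegative, so its mean given $\mathcal H_T$ is at most $\frac w{w-T}\ell(r)\le2\ell(r)$. The same holds for $r'$. Thus
$$\mathbb E\widehat Q\le C\,\mathbb E(V+L+L').\tag{13}$$

Put
$$\epsilon:=\sum_k\mathbb E\Bigl[\bigl(|\mathbb E(\xi_k(E_n)\mid\mathcal H_T)|+|\mathbb E(h_k(E_n)-u_k\mid\mathcal H_T)|\bigr)\,|\Delta_k|\Bigr].$$
Then $\mathbb EQ\le\mathbb E\widehat Q+\epsilon$, and the first term on the right of (11) has mean at least $-17\epsilon$. Combining (11) and (13), we find an absolute constant $C_1$ with
$$\mathbb E(Q+L')\le C_1\,\mathbb E\bigl(U(d_n)-U(d_{n+1})\bigr)+C\,\mathbb EL+C\epsilon.\tag{14}$$

To bound $\epsilon$, let $e_k:=\mathbb E(|\Delta_k|^{4/3}\mid\mathcal H_0)$. By (10) and the inequalities of Hölder and Young, the $k$th term of $\epsilon$, taken conditionally on $\mathcal H_0$, is at most
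$$\frac Cw(2^k+wu_k)^{1/2}e_k^{3/4}\le\frac\eta w(2^k+wu_k)e_k+\frac{C_\eta}w2^{-k}.$$
By (8), $\epsilon\le\eta\,\mathbb E(Q+L+L')+C_\eta/w$. For a small absolute $\eta$, the terms $Q$ and $L'$ are absorbed by the left side of (14). Now sum (14) over the at most $w/4$ values of $n$. The terms with $U$ telescope, and $U$ is bounded on $[0,1]$. □

*Proof of Proposition 2.* By (9) and Lemmas 3 and 4,
$$\mathbb EX_{a+1}\le(b-a)p+C_\eta+\eta\Lambda+\eta C(1+\Lambda)-\Lambda.$$
For a small absolute $\eta$ this is at most $(b-a)p+C$. Splitting time into blocks of length $\lfloor w/4\rfloor$ (the last may be shorter) and using Lemma 1 gives the first claim.

Conditioning on an event determined by $Z_1,\dots,Z_{a-w}$ preserves all the symmetries used. Hence $\mathbb E(Y\mid Z_1,\dots,Z_{a-w})\le(b-a)p+C$. The second claim follows from the strong law for bounded martingale differences, applied to each residue class of blocks modulo 9. □

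## 4 Lower bounds

In this section $A_N$ refers to the modified Roberts–Shiryaev procedure, and the observations are IID and uniform on $[0,1]^\infty$. The predictors constructed depend on $n$. Let $\varphi:=(1+\sqrt5)/2$ and
$$c_l:=\frac{2\varphi}{1-\varphi^{-1/l}}=\frac{2\varphi}{\ln\varphi}\,l+O(1),\qquad l=1,2,\dots.$$

**Proposition 3.** *There are absolute constants $\kappa,C>0$ with the following property. For every $c=c_l$ and every integer $w\ge Cc$, some windowed e-predictor with $w_n\ge\min(n,w)$ has*
$$\liminf_{N\to\infty}\frac{\mathbb EA_N}N\ge\frac1c+\frac\kappa{\sqrt{cw}}.$$

**Proposition 4.** *There are an integer $R$ and a constant $\kappa>0$ with the following property. For every integer $k\ge1$ there is $c\in[Rk,2Rk]$ such that, for every positive multiple $w$ of $R^2k$, some windowed e-predictor with $w_n=\min(n,w)$ has*
$$\liminf_{N\to\infty}\frac{\mathbb EA_N}N\ge\frac1c+\frac\kappa w.$$
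*This predictor ignores the observations outside its window.*

Consider the worst false alarm frequency over all predictors whose windows eventually have length at least $w$. As $c\to\infty$, it is at most $(1+o(1))/c$ if and only if $w/c\to\infty$. Sufficiency is Proposition 1. For necessity, suppose $w\le Bc$ along a subsequence. Apply Proposition 3 with the least $c_l\ge c$ and window length $\lceil\max(B,C)c_l\rceil$, and note that lowering the threshold cannot decrease $A_N$.

## 5 Comparison with earlier methods

The closest earlier work is [8] and its expanded version [10], where e-values are computed from the bag of all observations. The search for further validity results for conformal e-testing is proposed in [11]. Our results relate to other approaches as follows.

- For conformal test martingales, the bound $1/c$ holds almost surely [9], and optimality results are available [1]. These methods rely on independent conformal p-values. Han and Qu [3] use a sliding window and note that the usual guarantee does not cover it.
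- E-detectors [7] are built from e-processes in forward time. Products of windowed e-values need not be supermartingales in either direction.
- Our finite-horizon bounds use only invariance under permutations within the windows involved. If the data consist of independent IID segments, Proposition 2 therefore applies again from $w$ steps after each change until the next one. The guarantee of [8] ends at the first change.

## 6 Conclusion

For exchangeable observations, symmetry in any prespecified growing window is enough for the bound $1/c$. For bounded windows, the excess has order at most $1/\sqrt{cw}+1/w$ in general and $1/w$ when the window slides.

We have not found the best constants, or the exact order when $w$ is much smaller than $c$. The lower bounds do not cover the unmodified procedure. Data-dependent window lengths and detection delay are not treated here.

## A Proofs of the lower bounds

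If $\{1,\dots,N\}$ contains $k$ disjoint critical intervals, the modified procedure has $\sigma_k\le N$, by induction on $k$. By Lemma 1 it suffices to count marks, and we may decrease the e-values before doing so.

Both constructions use success runs, in the manner of the classical waiting time calculations [2, 5]. A *bet* at step $n$ selects $h$ elements of the window equivariantly. It assigns 0 to them and $w_n/(w_n-h)$ to the others. The step is a *failure* if $n$ is selected and a *success* otherwise. A *fresh bet* selects the $h$ smallest observations according to a coordinate of $[0,1]^\infty$ used nowhere else. On the null event of a tie, all outputs are set to 1.

We arrange that $E_nr_n\le1$ almost surely, so that (3) gives
$$X_{a+1}=(b-a)p+\sum_{n=a+1}^br_n(E_n-1).\tag{15}$$

*Proof of Proposition 3.* Let $\lambda:=\varphi^{1/l}$, $q:=1-1/\lambda=2\varphi/c<1/2$, and $s:=\sqrt{q/w}$. Since $\varphi^3-1=2(\varphi^2-1)=2\varphi$,
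$$c=\lambda+\dots+\lambda^{3l}=2(\lambda+\dots+\lambda^{2l}).\tag{16}$$
Asymptotic notation refers to $qw\to\infty$, uniformly in everything else.

For $n\le2w$ take $w_n=n$ and all outputs 1. On each block $(a,a+2w]$, $a=2w,4w,\dots$, reserve a new coordinate $V$. Let $N_1$ count the $i\in(a-2w,a-w]$ with $V_i\le q$, and let $H:=\{N_1\ge qw\}$. With $h=\lceil qw_n\rceil$, define the predictor as follows.

- At odd $n$, the window is $(a-2w,n]$, and we select the $h$ smallest values of $V$.
- At even $n$, the window is $(a-w,n]$. On $H$ all outputs are 1, and on $H^c$ we make a fresh bet.

Decrease the e-value of every successful bet to $\lambda$. By (16), a mark occurs exactly after $2l$ consecutive successful bets on $H$, and after $3l$ on $H^c$. There is no overshoot, so (15) holds. Each even step contributes $O(1/w)$ to the mean of the sum in (15), because its fresh bet is independent of $(r_n,H)$ and fails with probability $q+O(1/w)$.

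Fix an odd $n$ and let $P:=(a-w,n]$. Both $r_n$ and $H$ are $\mathcal S(P)$-measurable. So $\mathbb E\,r_n(E_n-1)=\mathbb E\,r_n\delta$, where
$$\delta:=\mathbb E(E_n-1\mid\mathcal S(P))=\lambda\bigl(q-N_P/|P|\bigr)$$
and $N_P$ is the number of selected indices in $P$. Since $N_P$ is hypergeometric, $\mathbb E\delta=O(1/w)=o(s)$ and $\|\delta\|_2=O(s)$.

First we estimate $\mathbb E(\delta\mathbf 1_H)$. Let $N_2$ count the $i\in P$ with $V_i\le q$, and let $\beta:=|P|/w_n$. The selected set is obtained from $\{i\in W_n\mid V_i\le q\}$ by deleting or adding uniformly chosen indices. Given the latter set, $N_P$ therefore has mean $N_2+(h-N_1-N_2)\pi$. Here $\pi$ is $N_2/(N_1+N_2)$ in the case of deletion and $(|P|-N_2)/(w_n-N_1-N_2)$ in the case of addition.

We have $\pi-\beta\to0$ in $L^2$ and $\|h-N_1-N_2\|_2=O(\sqrt{qw})$. Up to an $L^1$ error $o(\sqrt{qw})$, the conditional mean of $N_P-q|P|$ is thus
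$$(1-\beta)(N_2-q|P|)-\beta(N_1-qw).$$
Now $N_2$ is independent of $H$ and $w_n\le4w$. By the central limit theorem, for large $qw$,
$$\mathbb E(\delta\mathbf 1_H)=\frac\lambda{w_n}\mathbb E(N_1-qw)^++o(s)\ge\kappa_1s\tag{17}$$
with an absolute $\kappa_1>0$.

Next we examine the stake. Let $G$ be the number of consecutive successful bets following step $n$ in the block. Then
$$cr_n=2\sum_{j=0}^{G\bmod 2l}\lambda^j\ \text{ on }H,\qquad cr_n=\sum_{j=0}^{G\bmod 3l}\lambda^j\ \text{ on }H^c.$$
Call a later bet an *ideal failure* if the relevant coordinate of its newest observation is at most $q$. Ideal failures are independent, have probability $q$, and do not depend on $Z_1,\dots,Z_n$.

The actual failure threshold is a uniform order statistic with mean $q+O(1/w)$ and variance $O(q/w)$. So the ideal and actual outcomes of a bet differ with probability $O(s)$. Look ahead $\lceil(qw)^{1/4}/q\rceil=o(w)$ steps. With probability $1-o(1)$, the two kinds of outcome agree throughout and include a failure.

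Except for $o(w)$ values of $n$ at the end of the block, we may therefore replace $G$ by a variable that, given $Z_1,\dots,Z_n$, has $\mathbb P(G\ge j)=\lambda^{-j}$. By the Cauchy–Schwarz inequality this changes $\mathbb E\,r_n\delta$ by $o(s)$. For such $G$,
$$\mu(m):=\mathbb E\sum_{j=0}^{G\bmod m}\lambda^j=\frac m{1-\lambda^{-m}}-\frac1{\lambda-1}.$$
Hence
$$\mathbb E\,r_n\delta=\frac{2\mu(2l)-\mu(3l)}c\,\mathbb E(\delta\mathbf 1_H)+o(s).$$
Since $1/(\lambda-1)\le l/\ln\varphi$, we have $c\le11l$ and
$$2\mu(2l)-\mu(3l)\ge l\left(4\varphi-\tfrac32\varphi^2-1/\ln\varphi\right)\ge0.46\,l.$$

The exceptional odd steps contribute $O(s)$ each. By (15) and (17), $\mathbb EX_{a+1}\ge2wp+(0.04\kappa_1-o(1))ws$. Taking the integer part costs at most $1=o(ws)$. Summing over blocks and using $s=\sqrt{2\varphi/(cw)}$ completes the proof. □

*Proof of Proposition 4.* Let
$$m:=Rk,\quad q:=\frac1{R^2k},\quad h:=qw,\quad\lambda:=\frac1{1-q},\quad c:=\lambda+\dots+\lambda^m.$$
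Asymptotic notation now refers to $R\to\infty$, uniformly in $k$ and $w$. Since $qm=1/R$, we have $\lambda^m\to1$, and $c\in[Rk,2Rk]$ for large $R$.

All outputs are 1 for $n\le w$. Every later step is a bet selecting $h$ elements, so (15) holds on the block $(w,N]$. If the first failure after $n$ is at $n+t$, with $N+1$ counted as a failure, then
$$r_n=p\sum_{j=0}^{(t-1)\bmod m}\lambda^j=\frac{(t-1)\bmod m}m+o(1).\tag{18}$$

Split the steps after $w$ into periods of length $R^3k$, and let $N$ end a period. In each period, let $\Gamma_1$ consist of positions $1,\dots,k$, let $\Gamma_2$ consist of positions $m-k+1,\dots,m$, and let $\Gamma:=\Gamma_1\cup\Gamma_2$. Outside $\Gamma$ we make fresh bets. At $n\in\Gamma$ we select the $h$-subset of $W_n$ with the least *score*. We first calculate as if the scores of all $h$-subsets were independent exponential variables with rate $1/\binom wh$, drawn anew for each period. We realize such scores at the end.

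Let $F_n$ be the indicator of failure, so that $\mathbb E\,r_n(E_n-1)=-\lambda\operatorname{Cov}(F_n,r_n)$. This vanishes for fresh bets. For $n\in\Gamma$, let $n+\Theta$ be the next failure in the same $\Gamma$, with $\Theta=\infty$ if there is none. We claim that
$$\operatorname{Cov}(F_n,\mathbf 1_{\{\Theta=t\}})=-(1+o(1))\,q^2t/w\qquad\text{for }t\ge1,\ n+t\in\Gamma.\tag{19}$$

Let $J$ be the position in $W_n$, counted from the oldest end, of the oldest selected index. For $j\le m$,
$$\mathbb P(J=j)=\frac{\binom{w-j}{h-1}}{\binom wh}=(1+o(1))q,\qquad \mathbb E(F_n\mid J=j)=\frac{h-1}{w-j}=q-\frac{1-qj}{w-j}.$$
So $\operatorname{Cov}(F_n,\mathbf 1_{\{J=j\}})=-(1+o(1))q/w$.

Condition on the set selected at $n$. Its score $x$ is exponential with rate 1, and the other scores in $W_n$ exceed $x$ by independent exponentials. The subsequent failures depend on these scores only through the minima over subsets with a given oldest index. Hence the conditional probability of $\Theta=t$ is a function $\pi(J)$ of $J$ alone, and it is constant for $J>t$.

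Define three independent minima of scores:

- $B$, over subsets of $W_n\cap W_{n+t}$;
- $\nu$, over subsets of $W_{n+t}$ containing $n+t$;
- $\nu'$, over subsets of $W_i$ containing $i$, for $n<i<n+t$.

Then $\nu$ and $\nu'$ are exponential with rates $q$ and $q(t-1)$, where rate 0 means the value $\infty$. Moreover,
$$\{\nu<B<\nu'\}\subseteq\{\Theta=t\}\subseteq\{\nu<B\}.$$
It follows that $q(\mathbb EB-qt\,\mathbb EB^2)\le\pi(J)\le q\,\mathbb EB$.

If $J>t$, then $B=x$. If $J\le t$, then $B$ is $x$ plus an independent exponential with rate in $[1-qt,1]$. So $\pi(J)$ is $(1+o(1))q$ in the first case and $(2+o(1))q$ in the second. Summing over $j\le t$ proves (19).

Let $\psi(t):=\mathbb E(r_n\mid\Theta=t)$. Failures outside this $\Gamma$ are independent of $(F_n,\Theta)$, so
$$\operatorname{Cov}(F_n,r_n)=\sum_{t\ge1:\ n+t\in\Gamma}\bigl(\psi(t)-\psi(\infty)\bigr)\operatorname{Cov}(F_n,\mathbf 1_{\{\Theta=t\}}).$$
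With probability $1-o(1)$, the first fresh failure after $n$ occurs after $\Gamma$ and within the period. Its position modulo $m$ is asymptotically uniform, because $qm\to0$. By (18), $\psi(\infty)=1/2+o(1)$, while $\psi(t)=1+o(1)$ for $n\in\Gamma_1$ and $n+t\in\Gamma_2$.

There are $k^2$ pairs of this last kind, each with $t=(1+o(1))m$. The other pairs number at most $k^2$ and have $t\le k=o(m)$. By (19), each period contributes
$$\left(\tfrac12+o(1)\right)\frac{k^2q^2m}w=\left(\tfrac12+o(1)\right)\frac k{R^3w}$$
to the mean of the sum in (15). Fix $R$ so large that this exceeds $k/(3R^3w)$.

It remains to realize the scores. Using new coordinates for each period, give every observation a uniform label from a finite ordered set. Also give it a table of independent exponentials of the required rate, indexed by sets of labels. To score a subset, take its member with the least label and read that member's entry for the subset's set of labels. If the labels in $W_n$ are not distinct, make a fresh bet instead.

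This rule is equivariant and uses only the window. When the at most $2w$ observations in the windows of $\Gamma$ have distinct labels, the scores are exactly as assumed above. That event has probability tending to 1 as the label set grows. For a large label set, each period therefore contributes at least $k/(4R^3w)$. Dividing by the length of the period gives the proposition with $\kappa=1/(4R^6)$. □
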